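# SHARP MINIMAX RANK-BASED ESTIMATION OF BANDABLE CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing results on the operator norm risk of estimating a bandable correlation matrix in the nonparanormal model give rates of convergence. We determine the minimax risk under the matrix $\ell_1$ norm up to a factor $1+o(1)$, whenever the dimension $p$ is of larger order than the effective bandwidth and $\log p=o(n)$. The answer has three regimes. In each of them a rank-based estimator attains the risk that would be optimal if the transformations were known. For polynomial $p$ the optimal estimator shrinks the entries nonlinearly, and no linear taper of the adjusted Spearman correlations attains the constant. For very large $p$ an explicit polynomial taper is optimal. We also find the exact asymptotic minimax risk under the spectral norm when $(\log p)/n$ is the dominant term of the rate.

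*Key words and phrases:* Correlation matrix, Gaussian copula, minimax constant, nonparanormal model, normal scores, tapering.

## 1. Introduction

When variables are ordered and distant ones are weakly correlated, a large covariance matrix can be estimated by banding or tapering (Bickel and Levina (2008)). Suppose that in each column the entries farther than $h$ from the diagonal have absolute sum $O(h^{-\alpha})$. For sub-Gaussian data and large $p$, the minimax rates under the squared $\ell_2$ and $\ell_1$ operator norms are then
$$n^{-2\alpha/(2\alpha+1)}+\frac{\log p}{n}\qquad\text{and}\qquad n^{-\alpha/(\alpha+1)}+\Big(\frac{\log p}{n}\Big)^{2\alpha/(2\alpha+1)},\tag{1.1}$$
respectively (Cai, Zhang, and Zhou (2010), Cai and Zhou (2012)). The first rate can be reached without knowing $\alpha$ (Cai and Yuan (2012), Huang, Ing, and Tsay (2026)). Skewed or heavy-tailed margins are accommodated by the following model (Liu, Lafferty, and Wasserman (2009)).

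> **The nonparanormal model:** *For some unknown strictly increasing functions $f_1,\dots,f_p$ and some correlation matrix $\Sigma=(\sigma_{ij})$,*
> $$(f_1(X_1),\dots,f_p(X_p))\sim N_p(0,\Sigma).\tag{1.2}$$

Xue and Zou (2014) tapered the adjusted Spearman correlations in this model. Their Theorem 2 bounds both operator norm risks by $C(\log p/n)^{\alpha/(\alpha+1)}$, and they left optimality open. Mitra and Zhang (2014) showed that tapered Spearman and Kendall matrices can attain the first rate in (1.1). Zhao (2026) proved that the normal scores correlation matrix agrees entrywise, to first order, with the sample correlation matrix of the latent data when $\log p=o(n)$.

Rates do not tell us whether unknown margins cost a constant factor, or what shape the best taper has. We answer both questions for the $\ell_1$ norm by finding the exact asymptotic minimax risk. To our knowledge this was not known even for normal data. The margins cost nothing, and the form of the optimal estimator changes when $\log p$ has order $n^{1/(2\alpha+2)}$. We also obtain the exact $\ell_2$ constant when $\log p\gg n^{1/(2\alpha+1)}$.

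The proofs draw on two methods from function estimation. One is the minimax Bayes method of Pinsker (1980) and Donoho and Johnstone (1994, 1998). The other is the optimal recovery approach to sup-norm loss of Korostelev (1993) and Donoho (1994). The matrix $\ell_1$ norm is a maximum of sums, so both are relevant. A further difficulty is that the errors within a column are correlated through the unknown $\Sigma$.

Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2. Methodology

We observe $n$ independent vectors from (1.2). Let $z_i\in\mathbb R^n$ contain the latent values of $f_i(X_i)$, and let $r_{1i},\dots,r_{ni}$ be their ranks, which are observable. Let $s_1,\dots,s_n$ be the expected order statistics of a standard normal sample. The Fisher–Yates normal scores correlation matrix is
$$\hat R=(\hat r_{ij}),\qquad \hat r_{ij}=\langle u_i,u_j\rangle,\qquad u_i=\frac{(s_{r_{1i}},\dots,s_{r_{ni}})^T}{(\sum_l s_l^2)^{1/2}}.$$
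We start from normal scores because they are efficient for a single correlation (Klaassen and Wellner (1997)). We regularize $\hat R$ in three ways.

A *linear taper* has entries $w_{ij}\hat r_{ij}$. The polynomial weights
$$w_{ij}=\omega(|i-j|/k),\qquad \omega(x)=\min(1,x^{-\alpha-1}),\tag{2.1}$$
play a special role.

A *nonlinear taper* uses a bandwidth $K$, cells $I_r=(x_{r-1},x_r]$ with $0<x_0<\dots<x_R$, and Lipschitz functions $\delta_1,\dots,\delta_R$:
$$\hat\sigma_{ij}=\begin{cases}\hat r_{ij},&|i-j|\le x_0K,\\ n^{-1/2}\delta_r(\sqrt n\,\hat r_{ij}),&|i-j|/K\in I_r,\\ 0,&|i-j|>x_RK.\end{cases}\tag{2.2}$$

A *block taper* modifies the middle line of (2.2). In column $j$, each interval of indices $i$ with $|i-j|/K\in I_r$ is filled by alternately skipping $h$ indices and taking a block of $b$ indices. On such a block $U$ we set
$$\hat\sigma_{Uj}=n^{-1/2}\delta_r(\sqrt n\,\hat r_{Uj},\hat R_{UU}),\tag{2.3}$$
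and on skipped or leftover indices we keep $\hat r_{ij}$. The second argument of $\delta_r$ estimates the covariance of the noise in the first. The functions $\delta_r$ come from normal mean problems that do not involve $n$, and are constructed in the appendix.

## 3. Theoretical Properties

We write $\|A\|_{\ell_1}=\max_j\sum_i|a_{ij}|$ and $\|A\|_{\ell_2}$ for the operator norms, and $\|\cdot\|_1$ and $\|\cdot\|$ for the vector $\ell_1$ and Euclidean norms. Fix $\alpha,\tau>0$. As in Xue and Zou (2014), $\mathcal F_\alpha$ consists of the distributions (1.2) with
$$\max_j\sum_{i:|i-j|>h}|\sigma_{ij}|\le\tau h^{-\alpha},\qquad h=1,2,\dots.\tag{3.1}$$
No lower bound on the eigenvalues is imposed. Let
$$\mathcal R_a=\inf_{\hat\Sigma}\sup_{\mathcal F_\alpha}\mathrm E\|\hat\Sigma-\Sigma\|_{\ell_a}^2,\qquad K=\Big(\frac{\alpha\tau\sqrt n}{2}\Big)^{1/(\alpha+1)},$$
where the infimum is over all matrix-valued estimators. Throughout we assume
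$$n\to\infty,\qquad p/K\to\infty,\qquad \log p=o(n).$$
This includes the range $p\ge n$, $\log p\le n^\kappa$ with $\kappa<1$, considered by Xue and Zou (2014).

Let $\mathcal G_b$ be the set of positive definite $b\times b$ correlation matrices that satisfy (3.1) strictly. Its closure $\bar{\mathcal G}_b$ is the compact convex set of all $b\times b$ correlation matrices satisfying (3.1). Put
$$\Lambda=\sup_{b\ge1}\ \sup_{\Gamma\in\mathcal G_b}b^{-1}\mathbf 1^T\Gamma\mathbf 1\in[2,3+\tau].$$

A *test law* $Q$ consists of an integer $b$, a matrix $\Gamma\in\mathcal G_b$, and a distribution of $(\theta,Y)\in\mathbb R^b\times\mathbb R^b$ under which $\theta$ takes finitely many values. With KL the Kullback–Leibler divergence, define
$$\mathrm{mass}(Q)=\frac{\mathrm E\|\theta\|_1}{b},\quad \mathrm{div}(Q)=\frac{\mathrm E\,\mathrm{KL}\{Q_{Y|\theta},N(\theta,\Gamma)\}}{b},\quad \mathrm{risk}(Q)=\inf_\delta\frac{\mathrm E\|\delta(Y)-\theta\|_1}{b}.$$
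For $t,d,\lambda\ge0$ let
$$B(t,d)=\sup\{\mathrm{risk}(Q):\mathrm{mass}(Q)\le t,\ \mathrm{div}(Q)\le d\},$$
$$V(\lambda)=\sup\Big\{\int_0^\infty B(x^{-\alpha-1},d(x))\,dx:\ d(\cdot)\ge0,\ \int_0^\infty d(x)\,dx\le\lambda\Big\}.$$
Lemma A.2 shows that $0<V(\lambda)<\infty$ and that
$$V(0)=\int_0^\infty\beta(x^{-\alpha-1})\,dx.\tag{3.2}$$
Here $\beta(t)$ is the supremum of the Bayes risk for estimating $\theta$ from one $N(\theta,1)$ observation under absolute error, over finitely supported priors with $\mathrm E|\theta|\le t$. This scalar problem is of the type studied by Donoho and Johnstone (1994).

**Theorem 1.** *Suppose that $(\log p)/(2K)\to\lambda\in[0,\infty]$.*

*(i) If $\lambda<\infty$, then*
$$\mathcal R_1=(1+o(1))\,\{\alpha\tau V(\lambda)\}^2K^{-2\alpha}.$$
*This risk is attained by a sequence of nonlinear tapers (2.2) if $\lambda=0$, and of block tapers (2.3) if $\lambda>0$.*

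*(ii) If $\lambda=\infty$, then*
$$\mathcal R_1=(1+o(1))\,(\alpha+1)^2\tau^2k^{-2\alpha},\qquad k=\Big\{\frac{\alpha^2(\alpha+1)\tau^2\,n}{2(2\alpha+1)\Lambda\log p}\Big\}^{1/(2\alpha+1)}.$$
*This risk is attained by the linear taper (2.1).*

*Both formulas remain valid if $f_1,\dots,f_p$ are known.*

Every sequence of dimensions has a subsequence covered by Theorem 1. In particular, rank-based estimators attain the second rate in (1.1), which is $o\{(\log p/n)^{\alpha/(\alpha+1)}\}$. When $p$ is polynomial in $n$ we have $\lambda=0$, and the constant is given by (3.2).

The next result shows that the estimator of Xue and Zou (2014) cannot reach this constant, however its weights are chosen. Let $\hat r^s_{ij}=2\sin(\pi\hat\rho_{ij}/6)$, where $\hat\rho_{ij}$ is Spearman's correlation.

**Theorem 2.** *For any nonrandom weights $w_{ij}\in[0,1]$, which may depend on $n$,*
$$\liminf_{n\to\infty}K^{2\alpha}\sup_{\mathcal F_\alpha}\mathrm E\|(w_{ij}\hat r^s_{ij})-\Sigma\|_{\ell_1}^2\ge(\alpha+1)^2\tau^2\Big(\frac{2\pi}{9}\Big)^{\alpha/(\alpha+1)}.$$
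*If $\hat r^s_{ij}$ is replaced by the oracle statistic $\langle z_i,z_j\rangle/n$, the bound holds with $2/\pi$ in place of $2\pi/9$. On the other hand,*
$$\{\alpha\tau V(0)\}^2<(\alpha+1)^2\tau^2(2/\pi)^{\alpha/(\alpha+1)}.\tag{3.3}$$

Thus, when $\lambda=0$, the nonlinear rank-based taper has asymptotically smaller maximum risk than every such linear taper of the *latent* sample covariance matrix.

We turn to the spectral norm. For $\Gamma\in\bar{\mathcal G}_b$ and a unit vector $v\in\mathbb R^b$, put
$$H=vv^T-\mathrm{diag}\{v_i(\Gamma v)_i\},\qquad \nu(\Gamma,v)=\mathrm{tr}\{(H\Gamma)^2\},\qquad \Upsilon=\sup_{b\ge1,\ \Gamma\in\mathcal G_b,\ \|v\|=1}\nu(\Gamma,v).$$
Taking $\Gamma=I$ shows that $\Upsilon\ge1$. Also $\Upsilon<\infty$, since $\|H\|_F\le4+\tau$ and $\|\Gamma\|_{\ell_2}\le3+\tau$.

**Theorem 3.** *If $(\log p)/n^{1/(2\alpha+1)}\to\infty$, then*
$$\mathcal R_2=(1+o(1))\,4\Upsilon\,\frac{\log p}{n}.$$
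*This risk is attained by the linear taper of $\hat R$ whose weights equal one up to lag $h=\lceil n^{1/(2\alpha+1)}\rceil$ and decrease linearly to zero at lag $m=\lceil(h\log p)^{1/2}\rceil$.*

## 4. Discussion

Theorem 1 settles the first-order $\ell_1$ risk throughout the range of dimensions in Xue and Zou (2014). The spectral norm result is partial: we have not found the constant when $\log p=O(n^{1/(2\alpha+1)})$.

The constants $V(\lambda)$, $\Lambda$ and $\Upsilon$ are values of variational problems free of $n$ and $p$, and we do not have closed forms for them. The estimators use knowledge of the class, so sharp adaptation is a separate question. The block taper, which is needed only for $0<\lambda<\infty$, works column by column and need not be symmetric. The other estimators are symmetric.

## Appendix: Technical proofs

Write $L=\log p$, $q=\log(np)$, $M=3+\tau$, $\theta_{ij}=\sqrt n\,\sigma_{ij}$ and $[X]_r=(\mathrm E|X|^r)^{1/r}$. Under (3.1), $\|\Sigma\|_{\ell_2}\le\|\Sigma\|_{\ell_1}\le M$. Constants $c,C$ do not depend on $n$, $p$ or $\Sigma$, and $n$ is taken large.

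We use two standard facts. A $c$-Lipschitz function $F$ of a standard normal vector satisfies $[F-\mathrm EF]_r\le Cc\sqrt r$ for $r\ge1$. Also $[\max_{j\le p}|X_j|]_r\le e\max_j[X_j]_r$ for $r\ge L$. Suppose that each $F_j$ is a function of at most $N$ coordinates of a $N_p(0,\Sigma)$ vector, and is $c$-Lipschitz for $\|\cdot\|_1$. The two facts then give
$$\big[\max_{j\le p}|F_j-\mathrm EF_j|\big]_2\le Cc\sqrt{NL},\tag{A.1}$$
with $C$ depending only on $\tau$.

The coupling of score columns with latent columns in the first lemma, and the identity behind (A.3), appear in Zhao (2026) for van der Waerden scores. We prove the column and block bounds that we need.

**Lemma A.1.** *On an enlarged probability space, $\sqrt n\,\hat r_{ij}=\theta_{ij}+\xi_{ij}+\Delta_{ij}$, where each column of $(\xi_{ij})$ is $N_p(0,\Sigma)$ and, for $m\ge1$,*
$$\Big[\max_j\sum_{i:|i-j|\le m}|\Delta_{ij}|\Big]_2\le C\sqrt q\,\Big\{1+\sqrt{m(m\log n+q)/n}\Big\}.\tag{A.2}$$
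*Moreover, let $G_{ij}=\langle z_i,z_j\rangle-\sigma_{ij}(\|z_i\|^2+\|z_j\|^2)/2$. With $U$ ranging over intervals of $m$ indices,*
$$\big[\max_U\|\{n(\hat R-\Sigma)-G\}_{UU}\|_{\ell_2}\big]_2\le C(m\log n+q).\tag{A.3}$$

**Proof.** Let $e_i=\sqrt n\,u_i-z_i$. Its norm is the distance from the sorted version of $z_i$ to $\sqrt n\,s/\|s\|$, so it is a 1-Lipschitz function of $z_i$. If $Z_{(l)}$ are standard normal order statistics, then $n-\|s\|^2=\sum_l\mathrm{Var}Z_{(l)}$, and therefore
$$\mathrm E\|e_i\|^2=\sum_l\mathrm{Var}Z_{(l)}+(\sqrt n-\|s\|)^2\le2\sum_l\mathrm{Var}Z_{(l)}.$$
The increasing map from the logistic to the normal distribution is Lipschitz. The $l$th logistic order statistic is distributed as the log-ratio of independent gamma variables with shapes $l$ and $n+1-l$, so its variance is at most $2/l+2/(n+1-l)$. Hence $\mathrm E\|e_i\|^2\le C\log n$. For an index set $U$, put $E_U=(\sum_{i\in U}\|e_i\|^2)^{1/2}$. This is a $\sqrt M$-Lipschitz function of standard normal variables, so
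$$[E_U]_{2q}\le C(|U|\log n+q)^{1/2},\qquad [\,\|e_i\|\,]_{2q}\le C\sqrt q.$$

Let $\zeta_{ij}=\langle e_i/\|e_i\|,z_j-\sigma_{ij}z_i\rangle$. Given $z_i$, the vector $(\zeta_{ij})_j$ is centered normal with covariance at most $\Sigma$. Take an independent $g\sim N(0,1)$ and set
$$\xi_{ij}=\langle z_i-\sigma_{ij}z_j,u_j\rangle+\sigma_{ij}g.$$
Given $z_j$, the vector $(\xi_{ij})_i$ is $N_p(0,\Sigma)$. Substitution gives
$$\Delta_{ij}=\sigma_{ij}\{n^{-1/2}\langle e_i,z_i\rangle-\langle e_j,u_j\rangle-g\}+n^{-1/2}\{\|e_i\|\zeta_{ij}+\langle e_i,e_j\rangle\}.$$
The first braces have $[\cdot]_q\le C\sqrt q$, and $\sum_i|\sigma_{ij}|\le M$. The absolute values of the second braces, summed over $i\in U$, are at most $|U|^{1/2}E_U(\max_i|\zeta_{ij}|+\|e_j\|)$. The Cauchy–Schwarz inequality and the maximal inequality with $r=q$ give (A.2).

Since $\|z_i+e_i\|^2=n$, we also have
$$n(\hat r_{ij}-\sigma_{ij})-G_{ij}=\|e_i\|\zeta_{ij}+\|e_j\|\zeta_{ji}+\langle e_i,e_j\rangle-\sigma_{ij}(\|e_i\|^2+\|e_j\|^2)/2.$$
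On $U\times U$ this matrix has spectral norm at most $2E_U\max_i(\sum_{j\in U}\zeta_{ij}^2)^{1/2}+(1+M)E_U^2$. The maximum has $[\cdot]_{2q}\le C\sqrt{m+q}$, and (A.3) follows in the same way. ∎

**Lemma A.2.** *The function $B$ is concave and nondecreasing in each argument. It satisfies $0\le B(t,d)\le\min\{t,1+\sqrt{2Md}\}$ and $B(t,0)=\beta(t)<\sqrt{2/\pi}$. Consequently $0<V(\lambda)<\infty$, and (3.2) holds.*

**Proof.** Take the independent product of two test laws, with the direct sum of their matrices. This is a test law, and $b\cdot\mathrm{mass}$, $b\cdot\mathrm{div}$ and $b\cdot\mathrm{risk}$ all add. Combining $b'$ copies of a law of size $b$ with $b$ copies of a law of size $b'$ shows that $B$ is midpoint concave. Being nonnegative, it is concave. Monotonicity is clear.

The rule $\delta=0$ gives $B\le t$. For $\xi\sim N(0,\Gamma)$, the variable $\|\xi\|_1$ has mean at most $b$ and is sub-Gaussian with variance parameter $bM$. The entropy inequality, applied to $\delta(Y)=Y$, gives $B\le1+\sqrt{2Md}$.

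If $\mathrm{div}(Q)=0$, estimating $\theta_i$ from $Y_i$ alone gives $\mathrm{risk}(Q)\le b^{-1}\sum_i\beta(\mathrm E|\theta_i|)$. The function $\beta$ is concave, because the Bayes risk is concave in the prior. So $B(t,0)\le\beta(t)$, and $b=1$ gives equality.

For the strict bound, use $\delta(y)=y-\epsilon\,\mathrm{sign}(y)$. With $\xi\sim N(0,1)$,
$$|\delta(\theta+\xi)-\theta|\le|\xi|-\epsilon\,\mathrm{sign}(\xi)\,\mathrm{sign}(\theta+\xi)+2\epsilon I_{\{|\xi|<\epsilon\}}.$$
The product of signs has mean $\Pr(|\xi|>|\theta|)$, which is convex and decreasing in $|\theta|$. Thus $\beta(t)\le\sqrt{2/\pi}-\epsilon\Pr(|\xi|>t)+2\epsilon^2$, and we take $\epsilon$ small. Finally, $V>0$ because $\beta(t)>0$ for $t>0$, and the two upper bounds on $B$ give $V<\infty$. ∎

For $X\ge0$, write $\mathcal E_\gamma(X)=\gamma\log\mathrm Ee^{X/\gamma}$ and $\mathcal E_\infty(X)=\mathrm EX$. This functional is convex and increasing in $X$, and nonincreasing in $\gamma$. Hölder's inequality gives $\mathcal E_{\gamma_1+\gamma_2}(X_1+X_2)\le\mathcal E_{\gamma_1}(X_1)+\mathcal E_{\gamma_2}(X_2)$. We use the convention $\infty\cdot0=0$.

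**Lemma A.3.** *Let $\psi,w\ge0$ and $\gamma\in[0,\infty]$ satisfy $B(t,d)\le\psi+wt+\gamma d$ for all $t,d\ge0$. Fix $b\ge1$ and $\epsilon\in(0,1)$, and put $\gamma'=(1+\epsilon)(\gamma+2\epsilon)$. There is a measurable $\delta^\circ:\mathbb R^b\times\mathbb R^{b\times b}\to\mathbb R^b$ with the following properties. The difference $\delta^\circ(y,\Gamma)-y$ is bounded, and is Lipschitz in $\Gamma$ uniformly in $y$. For all $\Gamma\in\bar{\mathcal G}_b$, $\theta\in\mathbb R^b$ and $\zeta\sim N(0,\Gamma+\epsilon I)$,*
$$\mathcal E_{\gamma'}\big(\|\delta^\circ(\theta+\zeta,\Gamma)-\theta\|_1\big)\le b(1+\epsilon)(\psi+2\epsilon)+(w+\epsilon)\|\theta\|_1.\tag{A.4}$$

**Proof.** First fix $\Gamma\in\mathcal G_b$ and let $\xi\sim N(0,\Gamma)$. Choose $D$ with $\mathcal E_\epsilon\{\sum_i(|\xi_i|-D)_+\}\le b\epsilon$, and then $T$ with $\epsilon T\ge bD+\mathcal E_\epsilon(\|\xi\|_1)$.

The measurable maps $\delta:\mathbb R^b\to[-T,T]^b$ form a convex, weakly compact subset of $L^2(N(0,I))$. Let $Q$ range over the convex set of test laws with matrix $\Gamma$, with $\theta\in[-T,T]^b$, and with $(\gamma+\epsilon)\mathrm{div}(Q)<\infty$. Consider
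$$\mathrm E_Q\|\delta(Y)-\theta\|_1-bw\,\mathrm{mass}(Q)-b(\gamma+\epsilon)\mathrm{div}(Q).$$
This is concave in $Q$, by joint convexity of KL. It is convex in $\delta$, and norm continuous because $Y$ has a density, so it is weakly lower semicontinuous in $\delta$. Under these conditions the minimum over $\delta$ and the supremum over $Q$ can be interchanged (Fan (1953)). For each $Q$ the minimum is at most $b\psi$, by hypothesis. So a single $\delta_0$ achieves this bound for all $Q$. Taking $\theta$ nonrandom and maximizing over the law of $Y$, the Gibbs variational formula gives
$$\mathcal E_{\gamma+\epsilon}(\|\delta_0(\theta+\xi)-\theta\|_1)\le b\psi+w\|\theta\|_1,\qquad\theta\in[-T,T]^b.$$

Let $\delta_1(y)$ be the coordinatewise projection of $\delta_0(y)$ onto $y+[-D,D]^b$. This increases the loss by at most $\sum_i(|\xi_i|-D)_+$, and the new loss is also at most $bD+\|\xi\|_1$. Use the first fact inside the cube and the second outside it, where $\|\theta\|_1>T$. For all $\theta$ we obtain
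$$\mathcal E_{\gamma+2\epsilon}(\|\delta_1(\theta+\xi)-\theta\|_1)\le b(\psi+\epsilon)+(w+\epsilon)\|\theta\|_1.$$

Now let $\Gamma\in\bar{\mathcal G}_b$. Apply this construction to $(\Gamma+\epsilon I)/(1+\epsilon)\in\mathcal G_b$ and rescale by $\sqrt{1+\epsilon}$. The resulting rule $\delta_\Gamma$ satisfies (A.4) with $\psi+\epsilon$ in place of $\psi+2\epsilon$. Its loss is at most $C+\|\zeta\|_1$. By dominated convergence for the normal densities, the left side of (A.4) for this fixed rule is continuous in the noise covariance, uniformly in $\theta$. So $\delta_\Gamma$ satisfies (A.4) on a neighborhood of $\Gamma$.

Cover $\bar{\mathcal G}_b$ by finitely many such neighborhoods, with centers $\Gamma_l$, and take a subordinate Lipschitz partition of unity $(\phi_l)$. With $\Pi$ the Euclidean projection onto $\bar{\mathcal G}_b$, set $\delta^\circ(y,\Gamma)=\sum_l\phi_l(\Pi\Gamma)\delta_{\Gamma_l}(y)$. Convexity gives (A.4). ∎

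**Lemma A.4.** *Let $a\in\{1,2\}$. Consider a prior on finitely many nonparanormal distributions of dimension $p_0\le p$ that satisfy (3.1). Suppose that under this prior every estimator has $\ell_a$ error greater than $\varrho$ with probability at least $\pi_0$. Then $\mathcal R_a\ge\varrho^2\{1-(1-\pi_0)^{\lfloor p/p_0\rfloor}\}$.*

**Proof.** Form $\lfloor p/p_0\rfloor$ independent groups of consecutive variables, and draw their distributions independently from the prior. Let the remaining variables be independent standard normal. The posterior is a product over the groups. The probability that all diagonal blocks are estimated within $\varrho$ is therefore at most the product of the best one-group success probabilities. The norm of a matrix is at least that of any diagonal block. ∎

**Proof of Theorem 1.** Put $k=K$ if $\lambda<\infty$, and let $k$ be as in (ii) otherwise. Set
$$\mu=(K/k)^{\alpha+1},\qquad S=k\mu^2.$$
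Unmarked integrals are over $(0,\infty)$. We have $\int\omega=1+1/\alpha$ and $\int\omega^2=(2\alpha+2)/(2\alpha+1)$. When $\lambda=\infty$, the definition of $k$ gives
$$S\int\omega^2=\Lambda L,\qquad\mu\to\infty,\qquad k=o(L).\tag{A.5}$$
In all cases $k\to\infty$, $k\le K$, $q=O(S)$ and $S=o(n)$. Since $2k\mu/\sqrt n=\alpha\tau k^{-\alpha}$, we must show that $\sqrt{n\mathcal R_1}/(2k\mu)$ tends to $V(\lambda)$ in (i) and to $\int\omega$ in (ii).

Condition (3.1) reads
$$\sum_{i:|i-j|>h}|\theta_{ij}|\le2k\mu\int_{h/k}^\infty x^{-\alpha-1}dx.\tag{A.6}$$
Let $w:[0,\infty)\to[0,1]$ be fixed, nondecreasing, and zero near the origin. Integrating (A.6) over the level sets of $w$ gives
$$\max_j\sum_iw(|i-j|/k)|\theta_{ij}|\le(1+o(1))\,2k\mu\int w(x)x^{-\alpha-1}dx.\tag{A.7}$$
Also, since $k\mu=\sqrt{kS}$, (A.2) implies that, uniformly in $m\ge k$,
$$\Big[\max_j\sum_{i:|i-j|\le m}|\Delta_{ij}|\Big]_2\le(m/k)\,o(k\mu).\tag{A.8}$$

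We use fixed grids $x_r=x_0(1+\eta)^r$, $0\le r\le R$, with $x_0<1<x_R$ and $0<\eta<1/2$, and we put $t_r=x_r^{-\alpha-1}$. On $I_r$ we have $t_r\le x^{-\alpha-1}\le(1+\eta)^{\alpha+1}t_r$. *Refining the grid* means letting $\eta\to0$, $x_0\to0$ and $x_R\to\infty$, after all other limits.

*Step 1: upper bound for $\lambda<\infty$.* We first choose the rules. If $\lambda=0$, put $\gamma=\infty$. Otherwise let $\gamma\in[0,\infty)$ be a supergradient at $\lambda$ of the concave nondecreasing function
$$u\mapsto\sup\Big\{\sum_r|I_r|B(t_r,d_r):\ d_r\ge0,\ \sum_r|I_r|d_r\le u\Big\},$$
which is at most $V(u)$. In both cases the function $\beta_\gamma(t)=\sup_{d\ge0}\{B(t,d)-\gamma d\}$ satisfies
$$\gamma\lambda+\sum_r|I_r|\beta_\gamma(t_r)\le V(\lambda).\tag{A.9}$$
It is concave and nondecreasing, and $0\le\beta_\gamma(t)\le t$. Let $w_r$ be a supergradient at $t_r$, and put $\psi_r=\beta_\gamma(t_r)-w_rt_r$. Then
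$$\psi_r\ge0,\qquad 0\le w_1\le\dots\le w_R\le1,\qquad B(t,d)\le\psi_r+w_rt+\gamma d.$$

Fix $\epsilon\in(0,1)$. If $\lambda=0$, take $b=1$ and $h=0$, so that (2.3) reduces to (2.2). If $\lambda>0$, take integers $h,b$ with $\tau h^{-\alpha}\le\epsilon^2$ and $b\ge h/\epsilon^2$. Let $\delta_r^\circ$ be given by Lemma A.3 for $(\psi_r,w_r,\gamma)$, and define
$$\delta_r(y,\Gamma)=\mathrm E\,\delta^\circ_r(y+\sqrt\epsilon\,g,\Gamma),\qquad g\sim N(0,I_b).$$
Gaussian smoothing of a bounded function is Lipschitz, so $\delta_r$ is Lipschitz in both arguments. Below, the constants in $O(\epsilon)$ may depend on the grid but not on $b$ or $h$.

Let $O_j$ be the set of indices within $x_RK$ of $j$ that lie in no block. Summing over the blocks of column $j$, put
$$X_j=\sum_r\sum_{U\text{ in cell }r}\|\delta_r(\theta_{Uj}+\xi_{Uj},\Sigma_{UU})-\theta_{Uj}\|_1.$$
Lemma A.1 and (A.1) give $[\max_{|i-l|<b}|\hat r_{il}-\sigma_{il}|]_2\to0$. Together with (A.8) and the Lipschitz property, this yields
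$$\sqrt n\sum_i|\hat\sigma_{ij}-\sigma_{ij}|\le\sum_{i\in O_j}|\xi_{ij}|+X_j+\sum_{i:|i-j|>x_RK}|\theta_{ij}|+\mathrm{Rem}_j,\tag{A.10}$$
where $[\max_j\mathrm{Rem}_j]_2=o(K)$.

We have $|O_j|\le\{2x_0+O(\epsilon^2)+o(1)\}K$. By (A.1), the maximum over $j$ of the first term in (A.10) has $[\cdot]_2$ at most $\{C_0\sqrt{x_0}+O(\epsilon)+o(1)\}K$, where $C_0$ depends only on $\lambda$ and $\tau$.

Next, define
$$A_j=\sum_r\ \sum_{i:|i-j|/K\in I_r}\{(1+\epsilon)(\psi_r+2\epsilon)+(w_r+\epsilon)|\theta_{ij}|\}.$$
We claim that
$$[\max_j(X_j-A_j)_+]_2\le2K\{\gamma\lambda+O(\epsilon)+o(1)\}.\tag{A.11}$$
If $\lambda=0$, Jensen's inequality and (A.4) give $\mathrm EX_j\le A_j$. Then (A.1) bounds the left side by $C\sqrt{KL}=o(K)$.

If $\lambda>0$, we use Theorem 1(i) of Chen, Dafnis, and Paouris (2015). It states that if jointly normal centered vectors $\zeta_U$ have joint covariance at most $\kappa$ times its block diagonal part, then
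$$\mathrm E\prod_UF_U(\zeta_U)\le\prod_U\{\mathrm EF_U(\zeta_U)^\kappa\}^{1/\kappa}$$
for all measurable $F_U\ge0$. Take $\zeta_U=\xi_{Uj}+\sqrt\epsilon\,g_U$ with independent standard normal $g_U$. The block diagonal part of the covariance is at least $\epsilon I$. Distinct blocks are more than $h$ apart, so the remaining part has spectral norm at most $\tau h^{-\alpha}\le\epsilon^2$. We may therefore take $\kappa=1+\epsilon$. Jensen's inequality over the $g_U$, followed by this inequality and (A.4), gives $\mathcal E_{(1+\epsilon)\gamma'}(X_j)\le A_j$. Hence
$$\Pr\{\max_j(X_j-A_j)>(1+\epsilon)\gamma'(L+y)\}\le e^{-y},\qquad y>0.$$
Since $L=2K(\lambda+o(1))$, this proves (A.11).

Finally, apply (A.7) with $w=0$ on $[0,x_0]$, $w=w_r$ on $I_r$, and $w=1$ beyond $x_R$. It shows that $A_j$ plus the third term in (A.10) is at most
$$2K\Big\{(1+\eta)^{\alpha+1}\sum_r|I_r|\beta_\gamma(t_r)+x_R^{-\alpha}/\alpha+O(\epsilon)+o(1)\Big\}.$$
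Combining these bounds with (A.9), we get
$$\limsup_n\ \sup_{\mathcal F_\alpha}\frac{\sqrt n\,[\,\|\hat\Sigma-\Sigma\|_{\ell_1}]_2}{2K}\le(1+\eta)^{\alpha+1}V(\lambda)+C_0\sqrt{x_0}+\frac{x_R^{-\alpha}}{\alpha}+O(\epsilon).$$
Let $\epsilon\to0$ and refine the grid. A diagonal choice gives one sequence of estimators with limit superior at most $V(\lambda)$.

*Step 2: upper bound for $\lambda=\infty$.* For the weights (2.1), $\sqrt n$ times the error in column $j$ is at most
$$\sum_i(1-w_{ij})|\theta_{ij}|+\sum_iw_{ij}|\xi_{ij}|+\sum_iw_{ij}|\Delta_{ij}|.$$
By (A.7), the first sum is at most $(1+o(1))2k\mu\int(\omega-\omega^2)$.

The level set $\{i:w_{ij}>y\}$ lies within $ky^{-1/(\alpha+1)}$ of $j$. Integrating (A.8) over $y\in(0,1)$ shows that the maximum of the third sum has $[\cdot]_2=o(k\mu)$. In the same way, (A.1) gives
$$\Big[\max_j\sum_i\min(w_{ij},\epsilon)|\xi_{ij}|\Big]_2\le C\epsilon^{\alpha/(\alpha+1)}k\mu,$$
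with $C$ independent of $\epsilon\in(0,1)$.

It remains to treat the weights $a_i=(w_{ij}-\epsilon)_+$, which are supported on $O(k)$ indices. The sum $\sum_ia_i|\xi_{ij}|$ is the maximum over signs $\chi_i$ of centered normal variables with variances $\sum_{i,l}a_ia_l\chi_i\chi_l\sigma_{il}$. On the support,
$$|a_ia_l-\min(a_i^2,a_l^2)|\le\min(1,C|i-l|/k).$$
Splitting at $|i-l|=\sqrt k$ and using (3.1), we see that replacing $a_ia_l$ by $\min(a_i^2,a_l^2)$ changes each variance by $o(k)$. The sets $U_y=\{i:a_i^2>y\}$ are intervals, and (3.1) is invariant under sign changes. Hence
$$\sum_{i,l}\min(a_i^2,a_l^2)\chi_i\chi_l\sigma_{il}=\int_0^1\chi_{U_y}^T\Sigma_{U_yU_y}\chi_{U_y}\,dy\le\Lambda\sum_ia_i^2\le(1+o(1))2k\Lambda\int\omega^2.$$
Over all columns there are at most $p2^{O(k)}=e^{(1+o(1))L}$ such normal variables. By the union bound and (A.5), their maximum has $[\cdot]_2$ at most
$$(1+o(1))\Big(4Lk\Lambda\int\omega^2\Big)^{1/2}=(1+o(1))\,2k\mu\int\omega^2.$$
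Adding the terms and letting $\epsilon\to0$ gives the bound $(1+o(1))2k\mu\int\omega$.

*Step 3: a prior for the lower bound.* All transformations are now the identity. As in Cai and Zhou (2012), we perturb a single row and column. Fix a grid; constants may depend on it. We first choose a test law $Q_r$ for each cell.

If $\lambda<\infty$, fix $d(\cdot)\ge0$ with $\int d\le\lambda$, and let $d_r$ be its average on $I_r$. By concavity of $B$, there are test laws not depending on $n$ with
$$\mathrm{mass}(Q_r)\le(1-\eta)t_r,\quad\mathrm{div}(Q_r)\le(1-\eta)d_r,\quad\mathrm{risk}(Q_r)\ge(1-2\eta)B(t_r,d_r).$$

If $\lambda=\infty$, fix $b$ and $\Gamma_0\in\mathcal G_b$ with $\mathbf 1^T\Gamma_0\mathbf 1\ge(1-\eta)\Lambda b$. Under $Q_r$, which has matrix $\Gamma_0$, let $Y\sim N(0,\Gamma_0)$ be independent of
$$\theta=\pm(1-\eta)\,b\mu\,\omega(x_r)\,\Gamma_0\mathbf 1/\|\Gamma_0\mathbf 1\|_1,$$
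where the two signs are equally likely. Then $\mathrm{risk}(Q_r)=\mathrm{mass}(Q_r)=(1-\eta)\mu\omega(x_r)$. Since $\|\Gamma_0\mathbf 1\|_1\ge\mathbf 1^T\Gamma_0\mathbf 1$, we also have $\mathrm{div}(Q_r)\le(1-\eta)\mu^2\omega(x_r)^2/(2\Lambda)$.

In both cases $\mathrm{mass}(Q_r)\le(1-\eta)\mu t_r$, $|\theta_i|\le C\mu$, and $\mathrm E\|Y-\theta\|^2\le C\mu^2$. In the first case the last bound holds because finite divergence from a normal law implies a finite second moment. The number
$$v_*=\mu^{-1}\sum_r|I_r|\,\mathrm{risk}(Q_r)>0$$
does not depend on $n$. When $\lambda<\infty$, Jensen's inequality gives
$$v_*\ge(1-2\eta)(1+\eta)^{-\alpha-1}\int_{x_0}^{x_R}B(x^{-\alpha-1},d(x))\,dx.$$
When $\lambda=\infty$ the same bound holds with integrand $\omega$. After refining the grid and optimizing over $d(\cdot)$, it therefore suffices to prove
$$\mathcal R_1\ge(1-o(1))\varrho^2,\qquad\varrho=(1-\eta)\,2k\mu v_*/\sqrt n.\tag{A.12}$$

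Let $m=\lfloor x_Rk\rfloor$, index $2m+1$ variables by $-m,\dots,m$, and let $J$ be the set of nonzero indices. On each side of zero, tile $\{i:|i|/k\in I_r\}$ with as many consecutive blocks of the size of $Q_r$ as fit. Put independent copies of $Q_r$ on these blocks. Each remaining index forms its own block, with $\theta_i=0$ and $Y_i\sim N(0,1)$. This defines $(\theta,Y)\in\mathbb R^J\times\mathbb R^J$ and a block diagonal matrix $\Gamma$ with $\|\Gamma^{-1}\|_{\ell_2}\le C$. The total divergence $D_n=\mathrm E\,\mathrm{KL}\{Q_{Y|\theta},N(\theta,\Gamma)\}$ is zero if $\lambda=0$. Otherwise $D_n\le(1-\eta+o(1))L$, by $\int d\le\lambda$ or by (A.5).

Let $\Sigma(\theta)$ have $J\times J$ block $\Gamma$, with $\sigma_{00}=1$ and $\sigma_{i0}=\sigma_{0i}=\theta_i/\sqrt n$. It is positive definite, because
$$\kappa:=\theta^T\Gamma^{-1}\theta/n\le CS/n\to0.$$
Columns $i\ne0$ satisfy (3.1). Indeed, the finitely many distinct blocks of $\Gamma$ satisfy it strictly, and $|\sigma_{i0}|\le Ck^{-\alpha-1}=o(m^{-\alpha})$.

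For column zero we check (A.6) for $h<m$. Its right side is at least $ck\mu$. The mean of its left side is at most $1-\eta$ times its right side, plus $O(\mu)$. By Kolmogorov's inequality, the deviations from the mean are $O_P(\mu\sqrt k)$ uniformly in $h$. So $\Sigma(\theta)$ satisfies (3.1) with probability tending to one.

*Step 4: change of measure.* Let $\mathbb P$ be the joint law of $\theta$ and a sample of size $n$ from $N(0,\Sigma(\theta))$. Multiply the data matrix of the variables in $J$ by an orthogonal matrix that depends only on $z_0$ and has first row $z_0^T/\|z_0\|$. Given $(\theta,z_0)$, the new rows are independent. The first is $N(\chi\theta,\Gamma')$ and the others are $N(0,\Gamma')$, where
$$\chi=\|z_0\|/\sqrt n,\qquad\Gamma'=\Gamma-\theta\theta^T/n.$$
Define $\mathbb Q$ by taking the first row to be $Y$ and the others to be $N(0,\Gamma)$. Under $\mathbb Q$, these other rows, the standard normal vector $z_0$, and the pair $(\theta,Y)$ are independent.

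We bound $\mathrm{KL}(\mathbb Q,\mathbb P)$. Each of the last $n-1$ rows contributes the mean of $\{\kappa/(1-\kappa)+\log(1-\kappa)\}/2\le\kappa^2$. Write $|x|^2=x^T\Gamma^{-1}x$. Since $(1-\kappa)\Gamma\le\Gamma'\le\Gamma$, the first row contributes at most
$$D_n+\tfrac12\mathrm E\{(1-\kappa)^{-1}|Y-\chi\theta|^2-|Y-\theta|^2\}.$$
Now $\mathrm E|Y-\theta|^2\le CS$, $|\theta|^2\le CS$, and
$$2\mathrm E(1-\chi)=\mathrm E(1-\chi)^2\le\mathrm E(1-\chi^2)^2=2/n.$$
Expanding the square and using the independence of $\chi$ gives
$$\mathrm{KL}(\mathbb Q,\mathbb P)\le D_n+CS^2/n.\tag{A.13}$$
The right side is $o(1)$ if $\lambda=0$, since $K^2/n\to0$. Otherwise it is at most $(1-\eta+o(1))L$.

Consider any estimator $\hat\theta$. Truncating its coordinates to $[-C\mu,C\mu]$ only reduces the error, so assume this has been done. Under $\mathbb Q$, the blocks of $\theta$ are independent given the data. The conditional variance of $\|\hat\theta-\theta\|_1$ is therefore $O(k\mu^2)$. Its conditional mean is at least the sum of the minimal posterior risks of the blocks. These are independent variables bounded by $C\mu$, and their sum has mean $(1+o(1))2k\mu v_*$. Two applications of Chebyshev's inequality, together with Step 3, show that the event
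$$\mathcal A=\{\Sigma(\theta)\text{ satisfies (3.1) and }\|\hat\theta-\theta\|_1>\sqrt n\,\varrho\}$$
has $\mathbb Q(\mathcal A)\to1$, uniformly over estimators. The data processing inequality gives
$$\mathbb P(\mathcal A)\ge\exp\Big\{-\frac{\mathrm{KL}(\mathbb Q,\mathbb P)+\log2}{\mathbb Q(\mathcal A)}\Big\}.$$

Condition the prior on (3.1), which can only increase the probability of $\mathcal A$. By (A.13), Lemma A.4 applies with $p_0=2m+1$, and with $\pi_0=1/3$ if $\lambda=0$ or $\pi_0=p^{-1+\eta/2}$ if $\lambda>0$. In the first case $p/p_0\to\infty$. In the second, $\log p_0=O(\log n)=o(L)$. Thus $\pi_0\lfloor p/p_0\rfloor\to\infty$, which proves (A.12). ∎

**Proof of Theorem 2.** Use the grid above with one extra cell $I_{R+1}$, and let $j=\lfloor p/2\rfloor$. For each $r\le R$ and each side of $j$, choose an index $i$ of smallest weight $w_{ij}$ among those with $|i-j|/K\in I_r$. At this index put
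$$\theta_{ij}=\theta_{ji}=K\int_{I_{r+1}}x^{-\alpha-1}dx.$$
Set all other off-diagonal entries to zero. Column $j$ satisfies (A.6) with $k=K$. Every other column has at most one nonzero off-diagonal entry, which also occurs in column $j$ at the same lag. So (3.1) holds. The matrix is positive definite because $K/\sqrt n\to0$.

For an independent pair, $\sqrt n\,\hat r^s_{ij}$ converges in law to $N(0,\pi^2/9)$. By Fatou's lemma, $\sqrt n\,\mathrm E|\hat r^s_{ij}|\ge c_*-o(1)$, where $c_*^2=2\pi/9$. For any pair, Lemma A.1 of Xue and Zou (2014) gives $\Pr(|\hat r^s_{ij}-\sigma_{ij}|>y)\le2e^{-cny^2}$ for $12\pi/n\le y<1$. Hence $\sqrt n\,\mathrm E|\hat r^s_{ij}-\sigma_{ij}|=O(1)$.

Consider one side of cell $r$, with chosen index $i$. There, $\sqrt n$ times the expected absolute error in column $j$ is at least
$$(1-w_{ij})\theta_{ij}+w_{ij}c_*K|I_r|-o(K)\ge K(1+\eta)^{-\alpha}\int_{I_r}\min(x^{-\alpha-1},c_*)\,dx-o(K).$$
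Sum over cells and sides, apply Jensen's inequality, and refine the grid. The first assertion follows from
$$\int\min(x^{-\alpha-1},c)\,dx=(1+1/\alpha)\,c^{\alpha/(\alpha+1)}.$$
The oracle statistic is unbiased with variance at most $2/n$, and is asymptotically $N(0,1/n)$ under independence. So the same argument applies with $c_*^2=2/\pi$. Finally, (3.3) follows from the last display and (3.2), since $\beta(t)\le t$ and $\beta(t)<\sqrt{2/\pi}$. ∎

**Proof of Theorem 3.** We have $h=o(m)$, $m=o(L)$ and $m\log n+q=o(\sqrt{nL})$. The bias due to tapering has norm at most $\tau h^{-\alpha}\le\tau\sqrt{h/n}=o(\sqrt{L/n})$.

For the random part we use the block representation of Cai, Zhang, and Zhou (2010). The weights equal
$$\{(m-|i-j|)_+-(h-|i-j|)_+\}/(m-h).$$
The matrix with entries $(m-|i-j|)_+$ is a sum of $m$ block diagonal masks whose blocks are intervals of length at most $m$, and similarly for $h$. The tapered version of $\hat R-\Sigma$ therefore has spectral norm at most
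$$\frac{m+h}{m-h}\max_U\|(\hat R-\Sigma)_{UU}\|_{\ell_2},$$
where $U$ ranges over intervals of length $m$. By (A.3) we may replace $\hat R-\Sigma$ by $G/n$.

Fix $U$ and a unit vector $v$, and form $H$ with $\Gamma=\Sigma_{UU}$. Then $v^TG_{UU}v=\sum_{l=1}^nZ_l^THZ_l$ with independent $Z_l\sim N(0,\Gamma)$, and $\mathrm{tr}(H\Gamma)=0$. This variable has the form $\sum_ia_i(g_i^2-1)$, with independent standard normal $g_i$, $\sum_i a_i^2\le n\Upsilon$ and $\max_i|a_i|\le\sqrt\Upsilon$. The bound $\log\mathrm Ee^{y(g^2-1)}\le y^2/(1-2|y|)$ for $|y|<1/2$ yields
$$\Pr\{|v^TG_{UU}v|>2\sqrt{n\Upsilon x}+2\sqrt\Upsilon\,x\}\le2e^{-x}.$$
Take an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^m$ points. The norm $\|G_{UU}\|_{\ell_2}$ is at most $(1-2\epsilon)^{-1}$ times the maximum of $|v^TG_{UU}v|$ over the net. Apply the union bound with $x=L+m\log(3/\epsilon)+y$, integrate over $y>0$, and let $\epsilon\to0$ after $n\to\infty$. This gives
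$$[\max_U\|G_{UU}\|_{\ell_2}]_2\le(2+o(1))\sqrt{n\Upsilon L},$$
and the upper bound follows.

For the lower bound, fix $\eta\in(0,1)$, $b$, $\Gamma\in\mathcal G_b$ and a unit vector $v$ with $\nu=\nu(\Gamma,v)>0$. Let
$$t=\{4(1-\eta)L/(n\nu)\}^{1/2}\to0.$$
Let $P_0$ and $P_\pm$ be the laws of $n$ observations from $N(0,\Gamma)$ and $N(0,\Gamma\pm t\Gamma H\Gamma)$. The latter distributions are nonparanormal with linear transformations. Their correlation matrices $\Gamma_\pm$ lie in $\mathcal G_b$ for large $n$. Differentiating the map from covariances to correlations gives
$$v^T\Gamma_\pm v=v^T\Gamma v\pm t\,\mathrm{tr}(H\Gamma H\Gamma)+O(t^2).$$
Hence $\|\Gamma_+-\Gamma_-\|_{\ell_2}\ge(2-o(1))t\nu$.

Under $P_0$, each of $\log(dP_\pm/dP_0)$ has mean $-(1+o(1))nt^2\nu/4=-(1-\eta+o(1))L$ and variance $O(L)$. By Chebyshev's inequality,
$$\int\min(dP_+,dP_-)\ge(1-o(1))\,p^{-1+\eta/2}.$$
Lemma A.4 now applies to the uniform prior on these two distributions, with $p_0=b$, $\varrho=(1-\eta)t\nu$ and $\pi_0=p^{-1+\eta/2}/3$. It gives $\mathcal R_2\ge(1-o(1))\,4(1-\eta)^3\nu L/n$. Let $\eta\to0$ and take the supremum over $b$, $\Gamma$ and $v$. ∎
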